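# ON THE LIMIT LAWS OF MAXIMUM DEVIATIONS BEYOND THE RANGE OF NORMAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $\xi_1,\dots,\xi_n$ be independent observations from a density $f$, and let

$$f_n(x)=\frac{\tau}{n}\sum_{i=1}^n K(\tau(x-\xi_i))\tag{1.1}$$

be the sample density with window width $1/\tau$. Woodroofe (1966) showed, for Lipschitz $f$ and $K$ and suitable $\tau$, that the largest standardized deviation of $f_n$ from $f$ on an interval where $f>0$ is relatively stable: its ratio to $\sqrt{2\log\tau}$ tends to one. He treated it as the maximum of many sums with small terms and used very little about their joint law. His main tool was a bivariate Cramér theorem for correlations bounded away from $\pm1$. A confidence band, however, depends on the term which follows the leading one. We ask what that term can be when so little is known.

Write $\gamma$ for a Gumbel variable, $P(\gamma\le x)=\exp(-e^{-x})$. Bickel and Rosenblatt (1973) found the limit $\gamma$ for (1.1). Rio (1994) treated several dimensions, and Giné and Nickl (2010) and Bull (2013) treated certain wavelet estimates. Chernozhukov, Chetverikov and Kato (2014) discuss cases left open. These limit theorems replace the sums by a Gaussian process and then use the local form of its covariance. For $N$ sums of $n$ standardized terms bounded by $B$, the first step requires in general $B^2\log^3N=o(n)$; see Aronow and Lopatto (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026). Relative stability of the sample density, on the other hand, persists in the range $B^2\log N=o(n)$, that is, $\tau\log\tau=o(n)$ (Stute 1982).

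Under strong dependence, limits $\gamma+V$ with an independent shift $V$ appear. They were found by Mittal and Ylvisaker (1975) for stationary Gaussian sequences, by Lalley and Sellke (1987) and Aïdékon (2013) for branching processes, and by Ding, Roy and Zeitouni (2017) for logarithmically correlated Gaussian fields. Each proof uses the structure of its model. For a general Gaussian vector, Ding, Eldan and Zhai (2015) bound the order of the fluctuations from below.

Our main result is that this form of the law is forced. In its simplest case, let $M$ be the largest coordinate of a sum of $n$ i.i.d. vectors in $\mathbb R^N$, $N\to\infty$, and let $m$ be a median of $M$. Suppose that the coordinates of the summands are standardized and bounded by $B$, that their correlations are at most $1-\delta$ but otherwise arbitrary, and that $B^2\log N=o(n)$. Then there are variables $V_n$, independent of $\gamma$, for which

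$$\sup_x\Big|P\Big(2\log N\Big(\frac Mm-1\Big)\le x\Big)-P(\gamma+V_n\le x)\Big|\to0.\tag{1.2}$$

Theorem 5.1 proves this also for nonlinear statistics. Their remainders may be far larger than the scale of (1.2), provided that they respond weakly to the replacement of single observations. If $M$ is relatively stable with the constant of independent coordinates, each coordinate may moreover be highly correlated with $N^{o(1)}$ others.

Theorem 5.2 is the converse: up to translation, every law $\gamma+V$ occurs. Thus the limit laws at this scale are determined completely, and some of them cannot arise from Gaussian maxima. Theorem 5.3 shows that $V_n$ is constant when the coordinates fall into small independent groups. This yields the Gumbel law for sample densities with Hölder kernels of polynomial decay in $d$ dimensions, whenever $\tau^d\log\tau=o(n)$ and the bias is of smaller order than the maximum deviation (Theorem 5.4). We center at the median throughout and do not compute it.

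The key is a theorem on sums of exponentials which needs no condition on the correlations. Since $\gamma$ is the limit of $E_1+E_2/2+\dots+E_k/k-\log k$ with independent exponentials $E_i$ (Rényi 1953), we remove these factors one at a time. Removing the $k$-th means applying $k+d/dx$ to a density without destroying its positivity. We do this by an integration by parts in the spirit of Ghirlanda and Guerra (1998). Its direction comes from the conditional law of the sample given that specified coordinates are nearly maximal, and an entropy inequality of Csiszár (1984) bounds its cost by $k$.

Section 2 contains notation and standard estimates, and section 3 the theorem on sums of exponentials. Section 4 compares such a sum with its largest term. The main results are in section 5.

## 2. Preliminaries.

All objects depend on an index $n\to\infty$, which we usually suppress. The letter $C$ denotes constants independent of $n$. Let $\xi=(\xi_i)$ be a finite family of independent random elements. Let $\xi^i$ be $\xi$ with $\xi_i$ replaced by an independent copy $\xi_i'$, and put $\Delta_iF=F(\xi^i)-F(\xi)$. A *linear statistic* is a sum $W=\sum_iw_i(\xi_i)$ with bounded centered terms. Exchanging $\xi_i$ and $\xi_i'$ gives Stein's identity

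$$E[WF]=\tfrac12\sum_iE[\Delta_iW\,\Delta_iF].\tag{2.1}$$

Let $N\to\infty$ and $\lambda=\sqrt{2\log N}$. Consider statistics $Y_j=X_j+R_j$, $j=1,\dots,N$, where the $X_j$ are linear. We call the array *regular* if, for some $b$ with $b\lambda\to0$,

$$\begin{gathered}\text{the terms of the }X_j\text{ and all }\Delta_iR_j\text{ are at most }b\text{ in absolute value},\\ \operatorname{Var}X_j\le C,\qquad \max_j|R_j|=o_p(\lambda),\end{gathered}\tag{2.2}$$

and, with $u_-=\max(-u,0)$,

$$E\max_j\sum_i(\Delta_iR_j)_-^2\to0.\tag{2.3}$$

We write $M=\max_jY_j$, $m$ for a median of $M$, $\rho_{jl}=\operatorname{Cov}(X_j,X_l)$ and $v_{jl}=\operatorname{Var}(X_j-X_l)$. For a fixed $\kappa>0$ we put

$$H_\kappa=\frac1\kappa\log\sum_je^{\kappa\lambda Y_j},\qquad S_j=e^{\kappa(\lambda Y_j-H_\kappa)},$$

so that $\sum_jS_j=1$.

The first lemma collects forms of Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Chapter 2).

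**Lemma 2.1.** *Let each of $U_1,\dots,U_q$ be a sum of independent centered terms bounded by $\beta$, with variance at most $v$. Then for $u,t>0$,*

$$P(U_1\ge u)\le e^{-u^2/(2v+\beta u)},\qquad Ee^{tU_1}\le\exp(\tfrac12t^2ve^{t\beta}),$$

$$E\max_p|U_p|\le C\big(\sqrt{v\log 2q}+\beta\log 2q\big).$$

Call a family of linear statistics *small* if it has at most $N^C$ members, their terms are uniformly $o(1)$, and their variances are at most $C\lambda^2$. Under (2.2) the family $\{\lambda X_j\}$ is small.

**Lemma 2.2.** *For a small family,*

$$E\max_{W,W'}\Big|\tfrac12\sum_i\Delta_iW\Delta_iW'-\operatorname{Cov}(W,W')\Big|=o(\lambda^2).$$

*In particular $E\max_W\sum_i(\Delta_iW)^2=O(\lambda^2)$. If there are at most $N^r$ members, with variances at most $(r+o(1))\lambda^2$, then $E\max_W(|W|/\lambda^2-r)_+\to0$.*

**Proof.** Let $\epsilon\to0$ bound the terms. Each centered sum in the display has independent terms bounded by $4\epsilon^2$ and variance at most $C\epsilon^2\lambda^2$. Lemma 2.1 therefore gives the bound $C\epsilon\lambda^2$. For the last assertion, integrate the bound

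$$P(\max|W|>u\lambda^2)\le2\exp\Big\{\lambda^2\Big(\frac r2-\frac{u^2}{2r+(1+u)\,o(1)}\Big)\Big\}$$

over $u>r+\eta$, for any fixed $\eta>0$. ∎

**Lemma 2.3.** *Assume (2.2).*

*(i) $M/\lambda$ and $H_\kappa/\lambda^2$ differ from nonrandom sequences by $o_p(1)$, and $m=E\max_jX_j+o(\lambda)=O(\lambda)$.*

*(ii) For large $n$ and any statistics $F_j$,*

$$E\sum_{i,j}S_j(\Delta_iF_j)^2\le3E\sum_{i,j}S_j(\Delta_iF_j)_-^2 .$$

*In particular (2.3) implies*

$$E\sum_{i,j}S_j(\Delta_iR_j)^2\to0.\tag{2.4}$$

**Proof.** In (i) we may take $R_j=0$. If $F$ is $M$ or $H_\kappa/\lambda$, convexity gives $\Delta_iF\ge\sum_jp_j\Delta_iX_j$ for a probability vector $p$ depending only on $\xi$. By the Efron–Stein inequality and Lemma 2.2,

$$\operatorname{Var}F\le\sum_iE(\Delta_iF)_-^2\le E\max_j\sum_i(\Delta_iX_j)^2=O(1).$$

Lemma 2.1 bounds $E\max X_j$. For (ii), note that $|\Delta_iY_j|\le3b$, so $S_j(\xi^i)\le e^{6\kappa b\lambda}S_j(\xi)\le2S_j(\xi)$. Exchanging $\xi_i$ and $\xi_i'$ gives $ES_j(\Delta_iF_j)_+^2=ES_j(\xi^i)(\Delta_iF_j)_-^2$. ∎

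The next lemma shows that regular arrays accommodate biases, nonlinear transformations, and suprema over infinite classes.

**Lemma 2.4.** *Let the $X_j$ be as in (2.2). The array is regular in either of the following cases.*

*(i) $Y_j=\psi_j(X_j)$, where, uniformly in $j$, $\psi_j(0)=o(\lambda)$ and $\psi_j(t)-t$ has Lipschitz constant $o(1)$.*

*(ii) $R_j=\sup_{t\in T_j}U_t$, where the $T_j$ are countable, the $U_t$ are linear statistics with terms bounded by $b/2$, and, over all $t\in\bigcup T_j$, $\sup_t\operatorname{Var}U_t\to0$ and $E\sup_t|U_t|=o(\lambda)$.*

**Proof.** Case (i) follows from Lemmas 2.1 and 2.2. In case (ii) only (2.3) needs proof. Comparison with a nearly maximizing $t$ gives $\sum_i(\Delta_iR_j)_-^2\le\sup_t\sum_i(\Delta_iU_t)^2$. By symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12), the right side has mean at most $2\sup_t\operatorname{Var}U_t+CbE\sup_t|U_t|\to0$. ∎

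## 3. Sums of Exponentials.

**Theorem 3.1.** *Let $0<\kappa_0<\kappa$. Assume (2.2), and assume (2.4) for this $\kappa$. Suppose that $M/\lambda$ and $H_{\kappa_0}/\lambda^2$ tend to one in probability. Then there are variables $V_n$ such that the total variation distance between the laws of $H_\kappa+\gamma/\kappa$ and $V_n+\gamma$ tends to zero. Here $\gamma$ is independent of $H_\kappa$ and $V_n$.*

**Proof.** For real $x$ put

$$a_j=e^{\kappa(\lambda Y_j-x)},\qquad A=\sum_ja_j,\qquad L(x)=Ee^{-A}.$$

Then $L$ is the distribution function of $H_\kappa+\gamma/\kappa$. For $J=(j_1,\dots,j_r)\in\{1,\dots,N\}^r$, let $n_{Jj}$ be the number of times $j$ occurs in $J$, and put

$$S_J=S_{j_1}\cdots S_{j_r},\qquad G_J=a_{j_1}\cdots a_{j_r}e^{-A}=S_JA^re^{-A}.$$

We shall repeatedly use

$$\int G_J\,dx=\frac{(r-1)!}{\kappa}S_J,\qquad\sum_JS_J=1.\tag{3.1}$$

For functions of $x$ we write $P\approx Q$ if $\int|P-Q|\,dx\to0$. We call statistics $c_J(\xi)$ *slow* if $|c_J|\le C$ and $E\max_J\sum_i(\Delta_ic_J)^2=o(\lambda^2)$. Sums and products of slow statistics are slow. Constants may depend on $r$ and $\kappa$.

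**Lemma 3.1.** *Assume only (2.2) and (2.4). Fix $r$, let $\{W_J\}$ be a small family, and let the $c_J$ be slow. Put $\omega_J=W_J/\lambda^2$ and $z_{Jj}=\operatorname{Cov}(W_J,X_j)/\lambda$. Then*

$$E\sum_Jc_JG_J\Big\{\omega_J-\kappa\sum_jz_{Jj}(n_{Jj}-a_j)\Big\}\approx0.$$

**Proof.** Regard $G_J$ as a function of $y=(\lambda Y_j)$. Its partial derivatives are $\partial_jG_J=\kappa G_J(n_{Jj}-a_j)$. With $\mu_{Jj}=S_J(n_{Jj}+S_j)$ we have

$$\int|\partial_jG_J|\,dx\le C\mu_{Jj},\qquad\sum_J\mu_{Jj}=(r+1)S_j.\tag{3.2}$$

The second derivative of $G_J$ in a direction $h$ is

$$\kappa^2G_J\Big[\Big(\sum_j(n_{Jj}-a_j)h_j\Big)^2-\sum_ja_jh_j^2\Big].$$

By Schwarz's inequality its absolute value has $x$-integral at most $C\sum_j\mu_{Jj}h_j^2$. Along the segment from $y(\xi)$ to $y(\xi^i)$ each coordinate moves by at most $3b\lambda$, so each $S_j$ changes by a factor $1+o(1)$. Taylor's formula therefore gives

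$$\int\Big|\Delta_iG_J-\lambda\sum_j\partial_jG_J\,\Delta_iX_j\Big|dx\le C\lambda\sum_j\mu_{Jj}\big(|\Delta_iR_j|+b\lambda|\Delta_iX_j|\big).\tag{3.3}$$

Apply (2.1) to $W_J$ and $F=c_JG_J$, divide by $\lambda^2$, and sum over $J$. Write

$$\Delta_iF=c_J\Delta_iG_J+G_J(\xi^i)\Delta_ic_J.$$

By (3.1) and Lemma 2.2, the second term contributes, in $L^1(dx)$, at most

$$C\lambda^{-2}\Big(E\max_J\sum_i(\Delta_iW_J)^2\Big)^{1/2}\Big(E\max_J\sum_i(\Delta_ic_J)^2\Big)^{1/2}=o(1).$$

By Schwarz's inequality, (3.2), Lemma 2.2 and (2.4), the error in (3.3) contributes at most

$$C\Big(E\sum_{i,j}S_j\big[(\Delta_iR_j)^2+b^2\lambda^2(\Delta_iX_j)^2\big]\Big)^{1/2}=o(1).$$

Thus

$$E\sum_Jc_JG_J\omega_J\approx E\sum_{J,j}c_J\,\partial_jG_J\cdot\frac1{2\lambda}\sum_i\Delta_iW_J\Delta_iX_j .$$

By (3.2) and Lemma 2.2, applied to the $W_J$ and the $\lambda X_j$ together, the last factor may be replaced by $z_{Jj}$. ∎

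Next we choose the directions $W_J$.

**Lemma 3.2.** *Under the hypotheses of the theorem there is, for each $r$, a small family $\{W_J\}$ such that, uniformly in $J$ and $j$,*

$$\operatorname{Var}W_J\le(r+o(1))\lambda^2,\qquad -C\le z_{Jj}\le1+o(1),$$

*and*

$$E\sum_JS_J\Big|r-\sum_jn_{Jj}z_{Jj}\Big|\to0.$$

**Proof.** For fixed $\eta>0$ the $S_j$ with $Y_j<(1-\eta)\lambda$ sum to at most

$$\exp\{(\kappa-\kappa_0)(1-\eta)\lambda^2+\kappa_0H_{\kappa_0}-\kappa\lambda M\},$$

which tends to zero in probability. Since $\max|R_j|=o_p(\lambda)$, we have

$$E\sum_jS_j1\{X_j<(1-\eta)\lambda\}\to0,\qquad P\big(\max_jX_j>(1+\eta)\lambda\big)\to0.\tag{3.4}$$

Note that (2.4) has not been used here. Let $\eta\to0$ so slowly that (3.4) still holds, $N^{-\eta}\to0$, and $b\lambda/\eta\to0$. Put

$$\Omega_J=\big\{X_j\le(1+\eta)\lambda\text{ for all }j,\ \ X_j\ge(1-\eta)\lambda\text{ for all }j\text{ in }J\big\}.$$

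Call $J$ bad if $P(\Omega_J)<N^{-r-\eta}$, and in that case put $W_J=0$. By (3.4),

$$E\sum_{J\text{ bad}}S_J\le\sum_{J\text{ bad}}P(\Omega_J)+E\sum_JS_J1_{\Omega_J^c}\to0.\tag{3.5}$$

Suppose $J$ is not bad. Let $1+u_i$ be the density of the conditional law of $\xi_i$ given $\Omega_J$ with respect to the law of $\xi_i$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals (Csiszár 1984). Hence, with $\varphi(u)=(1+u)\log(1+u)-u$,

$$\sum_iE\varphi(u_i)\le\log\frac1{P(\Omega_J)}\le\tfrac12(r+\eta)\lambda^2.$$

Now $\varphi(u)\ge u^2/(2+2\eta)$ for $|u|\le\eta$, and by convexity $\varphi(u)\ge\eta|u|/4$ for $|u|>\eta$. Let the $i$-th term of $W_J$ be $u_i1\{|u_i|\le\eta\}$ minus its mean. These terms are bounded by $2\eta$, and $\operatorname{Var}W_J\le(1+\eta)(r+\eta)\lambda^2$. In particular $|z_{Jj}|\le C$.

If $g_{ij}$ is the $i$-th term of $X_j$, then $E[X_j\mid\Omega_J]=\sum_iE[u_ig_{ij}]$. Therefore

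$$\big|E[X_j\mid\Omega_J]-\lambda z_{Jj}\big|\le b\sum_iE|u_i|1\{|u_i|>\eta\}\le Cb\lambda^2/\eta=o(\lambda).$$

By the definition of $\Omega_J$, it follows that $z_{Jj}\le1+o(1)$ for all $j$, and $z_{Jj}=1+o(1)$ for $j$ in $J$. With (3.5) this proves the lemma. ∎

We return to the theorem. Say that a function of $x$ has *order $k$* if it is a sum over $1\le r\le k$ of expressions $E\sum_Jc_JG_J$, where $J$ has length $r$ and the $c_J$ are slow and nonnegative. The density $P_1=L'=\kappa E\sum_jG_j$ has order one. We claim that if $P_k$ has order $k$, then

$$kP_k+P_k'\approx P_{k+1}\quad\text{for some }P_{k+1}\text{ of order }k+1.\tag{3.6}$$

Consider the part of $P_k$ of length $r$. We have $dG_J/dx=\kappa G_J(A-r)$. Subtracting the relation of Lemma 3.1, with the family of Lemma 3.2, we obtain

$$\Big(k+\frac d{dx}\Big)E\sum_Jc_JG_J\approx E\sum_Jc_J(k-\omega_J)G_J+\kappa E\sum_{J,j}c_J(1-z_{Jj})G_{(J,j)} .$$

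By (3.1) we may replace $1-z_{Jj}$ by its positive part, which is a bounded constant. By Lemma 2.2 we may also replace $\omega_J$ by its truncation $\bar\omega_J$ to $[-r,r]$. The $\bar\omega_J$ are slow, since $E\max_J\sum_i(\Delta_i\omega_J)^2=O(\lambda^{-2})$. Moreover $k-\bar\omega_J\ge0$, since $r\le k$. This proves (3.6).

Let $e_k(u)=ke^{-ku}$ for $u>0$. Integration by parts gives $P_k=k^{-1}e_k*(kP_k+P_k')$. Convolution with $e_k$ is a contraction of $L^1$, so for each fixed $k$,

$$L'\approx e_1*\dots*e_k*(P_{k+1}/k!).$$

The last factor is nonnegative, and its integral must tend to one, so it may be normalized to a probability density. The convolution $e_1*\dots*e_k$ is the density of the largest of $k$ standard exponentials. After translation by $-\log k$ it tends in $L^1$ to the density of $\gamma$, by Scheffé's theorem. Letting $k\to\infty$ slowly with $n$ completes the proof. ∎

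**Corollary 3.1.** *Let the array be regular, with $\max_j\operatorname{Var}X_j\le1+o(1)$ and $m/\lambda\to1$. For each $\kappa>1$ there are $V_n$ such that*

$$\sup_{s>0}\Big|E\exp\Big(-s\sum_je^{\kappa\lambda Y_j}\Big)-E\exp\big(-s^{1/\kappa}e^{V_n}\big)\Big|\to0.$$

**Proof.** Lemma 2.1 gives $E\sum_je^{\lambda X_j}\le e^{(1+o(1))\lambda^2}$. Since $H_1\ge\lambda M$, it follows that $H_1/\lambda^2\to1$ in probability. Apply the theorem with $\kappa_0=1$ and $s=e^{-\kappa x}$. ∎

Thus the sum has asymptotically a positive stable factor of index $1/\kappa$, whatever the correlations. For branching models such a factor is part of the freezing phenomenon of Derrida and Spohn (1988); see also Subag and Zeitouni (2015).

**Corollary 3.2.** *Under (2.2) and (2.4) alone,*

$$\frac\kappa2E\sum_{j,l}S_jS_lv_{jl}\le\frac m\lambda+o(1).$$

**Proof.** Integrate Lemma 3.1 over $x$, with $r=1$, $c_j=1$ and $W_j=\lambda X_j$. This gives

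$$E\sum_jS_jX_j/\lambda=\kappa E\sum_{j,l}S_jS_l(\rho_{jj}-\rho_{jl})+o(1).$$

Symmetrize in $j$ and $l$, and use Lemma 2.3(i). ∎

## 4. Some Lemmas.

To pass from $H_\kappa$ to $\lambda M$ we must control the number of nearly maximal terms. We use either of two conditions, in which $\delta>0$ is fixed:

$$v_{jl}\ge\delta\quad\text{whenever }j\ne l;\tag{4.1}$$

$$\max_j\operatorname{Var}X_j\le1+o(1),\qquad m/\lambda\to1,\qquad\max_j\#\{l:v_{jl}<\delta\}=N^{o(1)}.\tag{4.2}$$

**Lemma 4.1.** *For a regular array satisfying (4.1), $m/\lambda$ is eventually bounded below by a positive constant. If in addition $m=\lambda$, then Theorem 3.1 applies for every $\kappa>8/\delta$, and*

$$\limsup P\big(|H_\kappa-\lambda M|>1/\kappa\big)\le\frac4{\kappa\delta}.\tag{4.3}$$

**Proof.** Let $s^*=\max_jS_j=e^{\kappa(\lambda M-H_\kappa)}$. Since $\sum_{j\ne l}S_jS_l\ge1-s^*$, Corollary 3.2 gives

$$E(1-s^*)\le\frac{2m}{\kappa\delta\lambda}+o(1).\tag{4.4}$$

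By Lemma 2.3(i), $\liminf m/\lambda\ge0$. If $m/\lambda\to0$ along a subsequence, then along it $s^*\to1$ in probability, and so $H_1=o_p(\lambda^2)$. But Jensen's inequality gives

$$H_1\ge\log N+\lambda N^{-1}\sum_jY_j=\tfrac12\lambda^2+o_p(\lambda^2),$$

a contradiction.

Now let $m=\lambda$. By (4.4), $\limsup P(s^*<\frac12)\le4/(\kappa\delta)$, which proves (4.3) for every $\kappa$. For $\kappa_0=8/\delta$ we thus have $0\le H_{\kappa_0}-\lambda M\le1/\kappa_0$ with probability at least $\frac12-o(1)$. Lemma 2.3(i) then shows that $H_{\kappa_0}/\lambda^2\to1$ in probability. ∎

Under (4.2) one peak may be represented by many indices, and we alter the remainders so that it is counted once. Let $B_j$ be sets of size $N^{o(1)}$ such that $B_j\supseteq\{l:v_{jl}<\delta\}$ and $l\in B_j$ implies $j\in B_l$. For $\kappa>1$ put

$$M_j=\max_{l\in B_j}Y_l,\qquad Q_j=\frac1{\kappa\lambda}\log\sum_{l\in B_j}e^{\kappa\lambda X_l},\qquad \tilde Y_j=X_j+M_j-Q_j.$$

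A tilde will mark quantities formed from the $\tilde Y_j$.

**Lemma 4.2.** *Let a regular array satisfy (4.2). Then Theorem 3.1 applies to the $\tilde Y_j$, and (4.3) holds with $\tilde H_\kappa$ in place of $H_\kappa$. Moreover*

$$E\sum_j\sum_{l\in B_j}\tilde S_j\tilde S_lv_{jl}\to0.\tag{4.5}$$

**Proof.** We have

$$|\Delta_i\tilde R_j|\le5b,\qquad|\tilde R_j|\le\max_l|R_l|+\frac{\log|B_j|}{\kappa\lambda}.$$

So the new array satisfies (2.2), and $\tilde M/\lambda\to1$ in probability. As in Corollary 3.1, $\tilde H_1/\lambda^2\to1$ in probability. Hence (3.4) holds for the $\tilde S_j$. Let $\eta\to0$ so slowly that (3.4) persists, that $e^{-\eta\lambda^2}\max|B_j|\to0$, and that with probability tending to one

$$\max_j|R_j|\le\eta\lambda/2,\qquad M\ge(1-\eta/2)\lambda.\tag{4.6}$$

Call $j$ high if $X_j\ge(1-2\eta)\lambda$. We have $\operatorname{Var}(X_j+X_l)\le4-v_{jl}+o(1)$. By Lemma 2.1, for fixed $0<\epsilon<1$, the probability that there are high $j$ and $l\in B_j$ with $v_{jl}\ge\epsilon$ is at most

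$$N^{1-4/(4-\epsilon)+o(1)}\to0.$$

We may therefore work on an event, of probability tending to one, on which (4.6) holds and $v_{jl}=o(1)$ uniformly over high $j$ and high $l\in B_j$. By the triangle inequality for $\sqrt{v_{jl}}$, the relation $l\in B_j$ is then an equivalence relation on the high indices.

Call a class *leading* if it contains an index with $X_j\ge(1-\eta)\lambda$. The leading classes contain the index at which $M$ is attained, and by (3.4) they carry $\tilde S$-weight $1-o_p(1)$. This proves (4.5).

If $j$ belongs to a leading class $D$, no index of $B_j\setminus D$ is high. Hence, uniformly,

$$M_j=\max_{l\in D}Y_l,\qquad e^{\kappa\lambda Q_j}=(1+o(1))\sum_{l\in D}e^{\kappa\lambda X_l}.\tag{4.7}$$

We now verify (2.4). Let $M_j$ be attained at $l(j)$, and put $p_{jl}=e^{\kappa\lambda(X_l-Q_j)}$. For all $\xi$ and $\xi'$,

$$\Delta_i(M_j-X_j)\ge\Delta_i(X_{l(j)}-X_j)+\Delta_iR_{l(j)},\qquad\Delta_i(Q_j-X_j)\ge\sum_{l\in B_j}p_{jl}\Delta_i(X_l-X_j),$$

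where $l(j)$ and $p_{jl}$ are held at their values for $\xi$. Apply Lemma 2.3(ii) to $M_j-X_j$ and to $Q_j-X_j$. With Lemma 2.2 and (2.3) this gives

$$E\sum_{i,j}\tilde S_j(\Delta_i\tilde R_j)^2\le CE\sum_j\tilde S_j\Big(v_{j,l(j)}+\sum_{l\in B_j}p_{jl}v_{jl}\Big)+o(1).$$

The expression in parentheses is bounded. It is $o(1)$ when $j$ lies in a leading class, since that class contains $l(j)$ and all but $o(1)$ of the mass of $p_{j\cdot}$. Thus (2.4) holds.

Finally let $s^*$ be the largest $\tilde S$-weight of a leading class. By (4.7),

$$\sum_{j\in D}e^{\kappa\lambda\tilde Y_j}=(1+o(1))\max_{l\in D}e^{\kappa\lambda Y_l},$$

so $s^*=(1+o(1))e^{\kappa(\lambda M-\tilde H_\kappa)}$. Indices in different classes have $v_{jl}\ge\delta$. Corollary 3.2 therefore yields (4.4) again, and (4.3) follows as before. ∎

## 5. Limit Laws.

Put $Z_n=2\log N\,(M/m-1)$.

**Theorem 5.1.** *Let a regular array satisfy (4.1) or (4.2). Then $M/m\to1$ in probability, and there are variables $V_n$, independent of $\gamma$, such that*

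$$\sup_x\big|P(Z_n\le x)-P(\gamma+V_n\le x)\big|\to0.$$

*In particular every limit in law of $Z_n$ has the form $\gamma+V$ with $V$ independent of $\gamma$.*

**Proof.** By Lemmas 2.3 and 4.1, $\lambda/m$ lies between positive constants for large $n$. Multiplying the array by this factor preserves the hypotheses, with a new $\delta$, and does not change $Z_n$. So we may assume $m=\lambda$. Then $M/m\to1$ by Lemma 2.3, and $Z_n=\lambda M-\lambda^2$.

Let $H$ be $H_\kappa$ under (4.1) and $\tilde H_\kappa$ under (4.2). Given $\epsilon>0$, Lemmas 4.1 and 4.2 provide a $\kappa$ for which Theorem 3.1 applies and

$$\limsup P\big(|H+\gamma/\kappa-\lambda M|>\epsilon\big)\le\epsilon.$$

Every variable $\gamma+V$ has density at most $1/e$. Hence the distribution function of $\lambda M$ is uniformly within $2\epsilon+o(1)$ of that of such a variable. Now let $\epsilon\to0$ slowly. If $Z_n$ converges in law, then $\gamma+V_n$ is tight, so $V_n$ is tight, and we pass to a subsequence. ∎

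Statement (1.2) is the case $R_j=0$, $b=B/\sqrt n$. The $V_n$ need not be tight, and the theorem says most when the fluctuations of $M$ are small. It shows exactly how small they can be.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, for every $h>0$,*

$$\limsup_n\ \sup_xP(x<Z_n\le x+h)\le h/e,\qquad\liminf_n\operatorname{Var}Z_n\ge\pi^2/6 .$$

**Proof.** The first bound is the density bound used above. Let primes denote independent copies. Since $\gamma-\gamma'$ is symmetric and unimodal,

$$P(|Z_n-Z_n'|>t)\ge P(|\gamma-\gamma'|>t)-o(1).$$

Multiply by $t$, integrate, and apply Fatou's lemma. ∎

Independent, nearly normal coordinates show that neither constant can be improved.

Two examples explain the hypotheses. First, let the $X_j$ be independent normalized sums of $k=\lceil\log N\rceil$ random signs. Then $b\lambda\to\sqrt2$, and $M=\sqrt k$ with probability tending to one. So $b\lambda\to0$ cannot be weakened to $b\lambda=O(1)$. Second, the remainder $R_j=E\max_lX_l-\max_lX_l$ satisfies (2.2) and makes $M$ constant. So (2.3) cannot be omitted.

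We have not been able to dispense with both (4.1) and (4.2). For logarithmically correlated arrays, for instance, we obtain only Corollary 3.1.

**Theorem 5.2.** *Let $V$ be any random variable, independent of $\gamma$, for which $\gamma+V$ has median zero. There is a regular array satisfying (4.2), with all $R_j=0$, for which $Z_n\to\gamma+V$ in law. There is also a regular array satisfying (4.1) with this limit.*

**Proof.** Let $\varepsilon\in\{-1,1\}^p$ be uniform, where $p\to\infty$, and put $\theta=p^{-1/4}$. Every law is a weak limit of bounded Lipschitz images of the normal law. Hence we can choose $\psi_p$, with supremum norm and Lipschitz constant at most $p^{1/4}/2$, so that

$$\phi(\varepsilon)=\psi_p\Big(p^{-1/2}\sum_i\varepsilon_i\Big)\to V\quad\text{in law}.$$

Then $|\phi|\le\theta p/2$, and changing one sign changes $\phi$ by at most $\theta$. For $s\in\{-1,1\}^p$ define the linear statistic

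$$U_s=\Big(\theta+\frac{\phi(s)}p\Big)\sum_is_i\varepsilon_i.$$

If $s$ differs from $\varepsilon$ in $k$ places, then

$$U_s=\theta p+\phi(s)-2k\big(\theta+\phi(s)/p\big)\le\theta p+\phi(\varepsilon),$$

with equality for $k=0$. Thus $\max_sU_s=\theta p+\phi(\varepsilon)$.

Take $N=2^pN_0$, with $N_0$ so large that $p=o(\lambda)$. Let $T_1,\dots,T_{N_0}$ be normalized sums of further independent random signs. Take them so long that their terms are $o(1/\lambda)$ and that $\lambda(\max T_j-c_n)\to\gamma$ for some $c_n\sim\lambda$, as for normal variables.

The statistics $Y_{js}=T_j+U_s/\lambda$ are linear, with terms $o(1/\lambda)$ and variances $1+o(1)$. Two of them with different $j$ have $v\ge2$, and $2^p=N^{o(1)}$. So (4.2) holds. Also

$$\lambda(M-c_n)-\theta p\to\gamma+V\quad\text{in law}.$$

The limit has a unique median, so $Z_n$ has the same limit. For (4.1), take $N=N_0$ and $Y_j=T_j+\phi(\varepsilon)/\lambda$. ∎

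If $F$ is the distribution function of a Gaussian maximum, then $\Phi^{-1}\circ F$ is concave (Ehrhard 1983), and this property passes to limits. It fails for $\gamma+V$ when $V$ takes two distant values with equal probabilities. Thus even for linear statistics, the limits in Theorem 5.1 cannot all be reached by a Gaussian approximation.

**Theorem 5.3.** *Let the array be regular, with $\operatorname{Var}X_j\to1$ uniformly. Suppose the indices are divided into groups $g$ of size $N^{o(1)}$ such that the families $(X_j,Y_j)_{j\in g}$ are independent. Then $m/\lambda\to1$, and for every $x$,*

$$P\big(\lambda(M-m)\le x\big)\to2^{-\exp(-x)}.\tag{5.1}$$

**Proof.** Kolmogorov's exponential bounds (Ledoux and Talagrand 1991, section 8.1) give $\log P(X_j>u)\sim-u^2/2$ uniformly in $j$ when $u\to\infty$ and $ub\to0$. Taking one index from each of the $N^{1-o(1)}$ groups gives $\liminf m/\lambda\ge1$, and Lemma 2.1 gives the opposite bound. So (4.2) holds with $\delta=1$.

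Fix $\kappa>1$ and apply Lemma 4.2 with $B_j$ the group of $j$. We use the notation of section 3 for the $\tilde Y_j$ and omit tildes. By (3.4) and Lemma 2.2, $E\sum_jS_j|X_j/\lambda-1|\to0$. Lemma 3.1 with $W_j=\lambda X_j$ therefore gives

$$L'+L''\approx\kappa^2E\sum_{j,l}(1-\rho_{jl})a_ja_le^{-A}.$$

Since $1-\rho_{jl}=v_{jl}/2+o(1)$, pairs in the same group are negligible by (4.5). The other pairs have $\rho_{jl}=0$.

Put $A_g=\sum_{j\in g}a_j$, $L_g=Ee^{-A_g}$ and $\ell_g=L_g'/L_g$. By independence, $L=\prod_gL_g$ and $\ell=L'/L=\sum_g\ell_g$. The pairs in different groups contribute $L(\ell^2-\sum_g\ell_g^2)$, while $L'+L''=L(\ell+\ell'+\ell^2)$. Hence

$$L\cdot\Big(\ell+\ell'+\sum_g\ell_g^2\Big)\approx0.\tag{5.2}$$

Fix $0<\epsilon<1$ and let $L(x_0)=\epsilon$, so that $x_0\sim\lambda^2$. By Lemma 2.1, the maximum over any one group is $o_p(\lambda)$, uniformly in the group. Hence

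$$\ell_g\le\kappa(1-L_g)/L_g\to0$$

uniformly in $g$ and $x\ge x_0$. Divide (5.2) by $L$ and integrate from $x$ to $\infty$. For $\Lambda=-\log L$ this gives $\Lambda+\Lambda'\to0$ uniformly on $[x_0,\infty)$. On that half-line, therefore,

$$\Lambda(x)=e^{x_0-x}\log(1/\epsilon)+o(1).$$

So $L$ is uniformly within $\epsilon+o(1)$ of a translate of the Gumbel distribution function, and $\epsilon$ is arbitrary. We pass to $\lambda M$ as in Theorem 5.1. Centering at the median gives (5.1). ∎

We return to the sample density. Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$, and put

$$f_n(x)=\frac{\tau^d}n\sum_{i=1}^nK(\tau x,\tau\xi_i),\qquad\sigma(u)^2=\int K(u,w)^2dw.$$

We suppose that $K$ is measurable and that, for some $0<\alpha\le1$,

$$\begin{gathered}|K(u,w)-K(u',w)|\le C|u-u'|^\alpha,\qquad|K(u,w)|\le C(1+|u-w|)^{-\alpha},\\ \int(1+|u-w|)^\alpha|K(u,w)|\,dw\le C,\qquad\sigma(u)\ge1/C.\end{gathered}\tag{5.3}$$

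Woodroofe's Lipschitz kernels satisfy (5.3) with $\alpha=\frac12$. The projection kernel of every compactly supported, Hölder continuous orthonormal scaling function also satisfies it.

**Theorem 5.4.** *Let $f$ be bounded, and positive and continuous near a closed cube $I$. Let $K$ satisfy (5.3). Suppose that $\tau\to\infty$, $\tau^d\log\tau=o(n)$, and*

$$\sup_I|Ef_n-f|=o\big(\sqrt{\tau^d\log\tau/n}\big).$$

*Put $\lambda=\sqrt{2d\log\tau}$ and*

$$M=\sup_{x\in I}\sqrt{\frac n{\tau^d}}\ \frac{|f_n(x)-f(x)|}{\sigma(\tau x)\sqrt{f(x)}},$$

*and let $m$ be a median of $M$. Then $m/\lambda\to1$ and (5.1) holds. The same is true with $\sqrt{f_n(x)}$ in the denominator.*

**Proof.** Put $b=\sqrt{\tau^d/n}$, so that $b\lambda\to0$, and put $T=\lambda^{6/\alpha}$. For any function $h$, the centered sum $b\sum_i(h(\tau\xi_i)-Eh(\tau\xi_i))$ has terms bounded by $2b\|h\|_\infty$ and variance at most $C\|h\|_2^2$. Let $D(u)$ be this sum for $h=K(u,\cdot)$.

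Divide $\tau I$ into cubical cells $c$ with side of order $1/T$, and choose a corner $u_c$ of each. By (5.3), both $\|h\|_\infty$ and $\|h\|_2^2$ are at most $C|u-u'|^\alpha$ for $h=K(u,\cdot)-K(u',\cdot)$. Apply Lemma 2.1 to the increments between successive dyadic refinements of the cells. This gives

$$E\max_c\sup_{u\in c}|D(u)-D(u_c)|\le C\sum_{k\ge0}(2^kT)^{-\alpha/2}\big(\sqrt{\lambda^2+k}+b(\lambda^2+k)\big)=O(\lambda^{-2}).$$

Setting $K(u_c,w)=0$ for $|w-u_c|>T$ likewise changes the $D(u_c)$ by $O_p(\lambda^{-2})$ uniformly.

Next replace the sample size by an independent Poisson variable of mean $n$, keeping the centering. With probability tending to one this affects only observations with $|i-n|\le\lambda\sqrt n$. The number of these with $|\tau\xi_i-u_c|\le T$ is binomial, with mean $\mu\le C\lambda T^d\tau^{-d/2}/b$. For fixed $\epsilon>0$ and large $n$, it exceeds $k=\epsilon/(b\lambda)$ with probability at most $(e\mu/k)^k\le\tau^{-dk/3}$. Since $k\to\infty$ and there are $\tau^{d+o(1)}$ cells, the $D(u_c)$ change by $o_p(1/\lambda)$ uniformly.

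Let $X_c$ be the resulting Poisson sum divided by $\sigma(u_c)\sqrt{f(u_c/\tau)}$. Its variance tends to one uniformly. For $\tau x\in c$, the signed standardized deviation at $x$ is

$$t(x)=p(x)X_c+q(x)+o_p(1/\lambda),$$

where $p$ and $q$ are nonrandom, $p\to1$ and $q=o(\lambda)$, all uniformly. With $\sqrt{f_n}$ in the denominator, $t$ is replaced by $t(1+b\sigma t/\sqrt f)^{-1/2}$. This function has derivative $1+o(1)$ for $|t|\le3\lambda$. By Lemma 2.1 that range contains every $t(x)$ with probability tending to one, and we continue the function beyond it with slope one.

Take $j=(c,\pm)$ and $X_j=\pm X_c$, and take the supremum over $x$ within each cell. In either case we obtain

$$M=\max_j\psi_j(X_j)+o_p(1/\lambda),$$

with $\psi_j$ as in Lemma 2.4(i).

For each residue $s$ modulo $\lceil\lambda\rceil$, consider deleting the cells for which some coordinate $u$ of $u_c$ has $\lfloor u/3T\rfloor\equiv s$. A given cell is deleted for at most $d$ residues. So for some $s$ the maximizing cell is deleted with probability at most $d/\lambda$. Make this deletion. The remaining indices number $N=\tau^{d+o(1)}$. They fall into groups of size $\lambda^{O(1)}$ which depend on disjoint parts of the Poisson process.

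Finally, approximate each of these parts, independently of the others, by a large number of independent trials, each of which places at most one point. The total variation error can be made to tend to zero. The $X_j$ then become linear statistics with terms bounded by $Cb$ and variances tending to one. Since $2\log N\sim\lambda^2$, Lemma 2.4(i) and Theorem 5.3 complete the proof. ∎

In particular, the hypotheses under which Woodroofe proved relative stability already imply the Gumbel law.

## REFERENCES

Aïdékon, E. (2013). Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41.

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* 1.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

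Bull, A. D. (2013). A Smirnov–Bickel–Rosenblatt theorem for compactly-supported wavelets. *Constr. Approx.* 37.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

Derrida, B. and Spohn, H. (1988). Polymers on disordered trees, spin glasses, and traveling waves. *J. Statist. Phys.* 51.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43.

Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* 45.

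Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Lalley, S. P. and Sellke, T. (1987). A conditional limit theorem for the frontier of a branching Brownian motion. *Ann. Probab.* 15.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4.

Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98.

Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* 10.

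Subag, E. and Zeitouni, O. (2015). Freezing and decorated Poisson point processes. *Comm. Math. Phys.* 337.

Woodroofe, M. (1966). On the maximum deviation of the sample density. Technical Report 114, Department of Statistics, Stanford University.

## ABSTRACT

We study the maximum of $N$ standardized sums of independent terms of size $o(1/\sqrt{\log N})$, a range in which Gaussian approximation may fail. Nonlinear remainders of size $o(\sqrt{\log N})$ are allowed if they respond weakly to single observations. Suppose the correlations are bounded away from one, with $N^{o(1)}$ exceptions per coordinate permitted when the maximum is asymptotic to $\sqrt{2\log N}$. Then $2\log N$ times the relative deviation of the maximum from its median is asymptotically a Gumbel variable plus an independent shift. Every such law with median zero occurs. The shift is constant for sample densities with Hölder kernels of polynomial decay when the density is bounded, and positive and continuous near the region considered, $\tau^d\log\tau=o(n)$, and the bias is of smaller order than the maximum deviation.
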